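\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Asymptotic Normality\\ of the Empirical Split Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Bharath, Pozdnyakov and Dey
for the point at which a univariate sample splits into two clusters. The clustering
criterion is expanded about a random rank, where it reduces to two ordinary sample
averages. The only probabilistic tools are Chernoff's binomial bound, the strong law
of large numbers and the classical central limit theorem. The quantile function
needs one derivative at the split point, in place of two continuous derivatives
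everywhere.
\end{abstract}

\section{Introduction}

In this article, we give an elementary proof of the main theorem of
\citet[Theorem~3]{BPD}. Those authors divide an ordered sample into two clusters at
a sign change of a linear combination of order statistics, the empirical cross-over
function. Their theorem says that the proportion $p_n$ of observations in the lower
cluster is asymptotically normal.

The problem goes back to \citet{Hartigan}, who proved asymptotic normality of the
split maximizing the between-cluster sum of squares under a fourth moment condition.
\citet{Pollard} treated the $k$-means centers in Euclidean space by a functional
central limit theorem for empirical processes. The proof in \citet{BPD} also starts
from a functional limit theorem, which \citet{ECF} derived from Bahadur's
representation and the invariance principles for quantiles and trimmed sums. Five
lemmas then lead from that theorem to the law of $p_n$. \citet{Bharath} proposed a
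different estimator, based on truncated sums, and followed the same route for mixing
observations. We know of no earlier proof for $p_n$ that avoids a functional limit
theorem.

Our proof expands the criterion about the number $N$ of observations below the
population cut. At this rank the two cluster means are ratios of sums of i.i.d.\
variables. Moving the split by one rank changes each mean according to the usual
updating formula, and a histogram count shows how far the order statistics move.
The resulting expansion holds along \emph{every} sequence of ranks approaching the
split point. It can therefore be applied to $p_n$ as soon as $p_n$ is known to be
consistent.

The individual devices are not new. That a sum trimmed at $N$ is a sum of i.i.d.\
variables is used in \citet[Remark~4]{ECF}. Our statistic $T_n$ is the criterion of
\citet{Bharath} evaluated at the population cut, and its expansion \eqref{Tn} appears
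there. Controlling an empirical distribution function by a grid and an exponential
bound is the method of \citet{Bahadur}. Allowing a remainder proportional to the
distance from the root is familiar from \citet{Huber}. Our contribution is to combine
these devices in one pathwise expansion, Lemma~\ref{line}, from which the theorem can
be read off.

Section~\ref{criterion} fixes the assumptions and recalls the estimator.
Section~\ref{main} contains the complete proof and a numerical check of the variance.
In Section~\ref{discussion} we compare the argument with the original one.

\section{Clustering Criterion}\label{criterion}

\subsection{Assumptions}

The observations $W_1,W_2,\dots$ are independent with common distribution function
$F$. Two conditions are in force throughout.
\begin{description}
\item[$A1$.] $F$ is continuous, and for each $0<p<1$ the equation $F(x)=p$ has
exactly one solution $Q(p)$.
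\item[$A2$.] $E(W_1^2)<\infty$.
\end{description}
Both follow from the assumptions of \citet{BPD}, who also require a density, mean
$0$, variance $1$ and $Q\in C^2(0,1)$. By $A1$, the function $Q$ is continuous and
increasing, the variables $U_i=F(W_i)$ are i.i.d.\ uniform on $(0,1)$, and
$W_i=Q(U_i)$ almost surely.

\subsection{Empirical Cross-over Function and Empirical Split Point}

For $0<p<1$, the lower mean, the upper mean and the \emph{cross-over function} are
\[
Q_l(p)=\frac1p\int_0^pQ,\qquad Q_u(p)=\frac1{1-p}\int_p^1Q,\qquad
G(p)=Q_l(p)+Q_u(p)-2Q(p).
\]
Since $Q$ is continuous, so is $G$, and
\begin{equation}\label{derivatives}
Q_l'(p)=\frac{Q(p)-Q_l(p)}{p},\qquad Q_u'(p)=\frac{Q_u(p)-Q(p)}{1-p}.
\end{equation}
Thus $G$ is differentiable exactly where $Q$ is, and there $G'=Q_l'+Q_u'-2Q'$.

Let $W_{(1)}\le\dots\le W_{(n)}$ be the ordered sample. For $1\le k\le n-1$ put
\[
L_k=\frac1k\sum_{j=1}^kW_{(j)},\qquad R_k=\frac1{n-k}\sum_{j=k+1}^nW_{(j)},\qquad
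g_k=L_k+R_k-W_{(k)}-W_{(k+1)},
\]
suppressing the dependence on $n$. The \emph{empirical cross-over function} $G_n$ of
\citet{BPD} takes the value $g_k$ on $[\frac{k-1}n,\frac kn)$.

Fix $0<a<b<1$, and let $n$ be so large that $na+1<nb\le n-1$. Call $k$ a
\emph{crossing} if
\[
na<k<nb\quad\text{and}\quad g_kg_{k+1}\le0 .
\]
The \emph{empirical split point} $p_n=p_n(a,b)$ is the largest crossing divided by
$n$. If there is no crossing, the $g_k$ with $na<k<nb+1$ are all negative or all
positive, and $p_n$ is set to $0$ or $1$, respectively.

\section{Main Results}\label{main}

We begin with the one probability estimate that the proof needs. It uses Chernoff's
bound \citep[Corollary~4.6]{MU}: a binomial variable $X$ with mean $\mu$ satisfies
$P(|X-\mu|\ge\epsilon\mu)\le2e^{-\epsilon^2\mu/3}$ for $0<\epsilon<1$. Let $H_n$ be
the empirical distribution function of $U_1,\dots,U_n$.

\begin{lemma}\label{count}
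Almost surely, there is a sequence $\epsilon_n\to0$ such that, for all large $n$ and
all $s,t\in[0,1]$,
\[
|H_n(t)-H_n(s)-(t-s)|\le\epsilon_n|t-s|+4n^{-2/3}.
\]
\end{lemma}

\begin{proof}
Cut $(0,1]$ into $m=\lceil n^{2/3}\rceil$ cells $(\frac{j-1}m,\frac jm]$. The number
$X_j$ of points $U_1,\dots,U_n$ in cell $j$ is binomial with mean
$\mu=n/m\ge n^{1/3}/2$. Let $\epsilon_n=\max_j|X_j/\mu-1|$. For $0<\epsilon<1$, the
probabilities $P(\epsilon_n\ge\epsilon)\le2m\exp(-\epsilon^2n^{1/3}/6)$ are summable,
so $\epsilon_n\to0$ almost surely.

Each cell has empirical mass between $(1-\epsilon_n)/m$ and $(1+\epsilon_n)/m$. An
interval $(s,t]$ contains at least $m(t-s)-2$ cells and meets at most $m(t-s)+2$.
This gives the inequality as soon as $\epsilon_n\le1$.
\end{proof}

From now on $p_0\in(0,1)$ is a zero of $G$, and
\[
q=Q(p_0),\qquad I_i=\mathbb I_{W_i<q},\qquad N=\sum_{i=1}^nI_i,\qquad
T_n=L_N+R_N-2q,
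\]
with $T_n=0$ if $N$ is $0$ or $n$. The $N$ smallest observations are those with
$I_i=1$. Hence the strong law gives, almost surely,
\begin{equation}\label{slln}
\frac Nn\to p_0,\qquad
\frac1n\sum_{j=1}^NW_{(j)}=\frac1n\sum_{i=1}^nW_iI_i\to\int_0^{p_0}Q,\qquad
\frac1n\sum_{i=1}^nW_i\to\int_0^1Q .
\end{equation}
Also almost surely, the $U_i$ are distinct and differ from $p_0$, and for all
$k\le n$
\begin{equation}\label{ranks}
W_{(k)}=Q(U_{(k)}),\qquad H_n(U_{(k)})=k/n,\qquad H_n(p_0)=N/n .
\end{equation}
We fix a realization for which \eqref{slln}, \eqref{ranks} and the conclusion of
Lemma~\ref{count} hold. Everything up to and including \eqref{rep} is a deterministic
argument about this realization.

\begin{lemma}\label{lln}
Let $J\subset(0,1)$ be a compact interval. Uniformly over $k$ with $k/n\in J$,
\[
W_{(k)}=Q(k/n)+o(1),\qquad L_k=Q_l(k/n)+o(1),\qquad R_k=Q_u(k/n)+o(1),
\]
and consequently $g_k=G(k/n)+o(1)$.
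\end{lemma}

\begin{proof}
Enlarge $J$ so that $p_0$ is an interior point; then $N/n\in J$ for large $n$.
Lemma~\ref{count} with $s=0$ and $t=U_{(k)}$ gives $\max_k|U_{(k)}-k/n|\to0$. Since
$Q$ is uniformly continuous on a neighborhood of $J$, both $W_{(k)}$ and $W_{(k+1)}$
equal $Q(k/n)+o(1)$, uniformly. The terms with ranks between $N$ and $k$ therefore
form a Riemann sum up to a uniform $o(1)$, and by \eqref{slln}
\[
\frac1n\sum_{j=1}^kW_{(j)}=\frac1n\sum_{j=1}^NW_{(j)}+\int_{N/n}^{k/n}Q+o(1)
=\int_0^{k/n}Q+o(1).
\]
Dividing by $k/n$ gives the claim for $L_k$. Subtracting from the sample mean and
dividing by $1-k/n$ gives the claim for $R_k$.
\end{proof}

Consistency is now immediate.

\begin{theorem}\label{consistency}
Under $A1$ and $A2$, let $p_0$ be the only zero of $G$, let $G'(p_0)<0$, and let
$0<a<p_0<b<1$. Then, almost surely, $np_n$ is a crossing for all large $n$, and
$p_n\to p_0$.
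\end{theorem}

\begin{proof}
The continuous function $G$ changes from positive to negative at its only zero, so
$G(a)>0>G(b)$. By Lemma~\ref{lln}, $g_{\lfloor na\rfloor+1}>0>g_{\lceil nb\rceil}$ for
large $n$, so a crossing exists. If $p_n\to p\in[a,b]$ along a subsequence, the same
lemma gives $G(p)^2=\lim g_{np_n}\,g_{np_n+1}\le0$. Hence $p=p_0$.
\end{proof}

The next lemma is the central step. It assumes nothing about the speed at which $k/n$
approaches $p_0$.

\begin{lemma}\label{line}
Suppose that $G'(p_0)$ exists. For every sequence of integers $k=k(n)$ with
$k/n\to p_0$,
\[
g_k=T_n+\bigl(G'(p_0)+o(1)\bigr)\frac{k-N}n+O(n^{-2/3}).
\]
\end{lemma}

\begin{proof}
Put $h=(k-N)/n$, so that $h\to0$. By \eqref{ranks}, Lemma~\ref{count} with $s=p_0$ and
$t=U_{(k)}$ says that $h=(1+o(1))(U_{(k)}-p_0)+O(n^{-2/3})$. Solving for
$U_{(k)}-p_0$ and using the differentiability of $Q$ at $p_0$, we get
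\begin{equation}\label{order}
W_{(k)}=q+\bigl(Q'(p_0)+o(1)\bigr)h+O(n^{-2/3}).
\end{equation}
The same expansion holds for $W_{(k+1)}$, since replacing $k$ by $k+1$ changes $h$ by
only $1/n$.

Moving one observation from the upper cluster to the lower one changes the means by
\[
L_j-L_{j-1}=\frac{W_{(j)}-L_{j-1}}{j},\qquad
R_j-R_{j-1}=\frac{R_{j-1}-W_{(j)}}{n-j}.
\]
For $j$ between $N$ and $k$ we have $j/n\to p_0$ uniformly. By Lemma~\ref{lln} and
\eqref{derivatives}, these increments are then uniformly $(Q_l'(p_0)+o(1))/n$ and
$(Q_u'(p_0)+o(1))/n$. Summing over the $|k-N|$ steps gives
\begin{equation}\label{means}
L_k+R_k=L_N+R_N+\bigl(Q_l'(p_0)+Q_u'(p_0)+o(1)\bigr)h .
\end{equation}
Subtract the expansions of $W_{(k)}$ and $W_{(k+1)}$ from \eqref{means}.
\end{proof}

We can now prove the main theorem. Its variance involves the random variable
\[
\theta_{p_0}=\frac{(W_1-q)I_1}{p_0}+\frac{(W_1-q)(1-I_1)}{1-p_0}+2Q'(p_0)I_1
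\]
of \citet{BPD}, who write $Q'(p_0)$ as $1/f(Q(p_0))$ with $f=F'$.

\begin{theorem}\label{normal}
Under $A1$ and $A2$, let $p_0$ be the only zero of $G$, let $G'(p_0)<0$, and let
$0<a<p_0<b<1$. Then
\[
\sqrt n\,(p_n-p_0)\Rightarrow
\mathcal N\left(0,\frac{\operatorname{Var}(\theta_{p_0})}{G'(p_0)^2}\right).
\]
\end{theorem}

\begin{proof}
Write $\gamma=G'(p_0)$ and $k=np_n$. By Theorem~\ref{consistency}, Lemma~\ref{line}
applies to both $k$ and $k+1$, and for large $n$ some convex combination of $g_k$ and
$g_{k+1}$ is zero. The same combination of their expansions reads
\[
0=T_n+(\gamma+o(1))(p_n-N/n)+O(n^{-2/3}).
\]
Since $\gamma\ne0$, we conclude that, almost surely,
\begin{equation}\label{rep}
p_n=\frac Nn-\frac{T_n}{\gamma}+o\bigl(|T_n|+n^{-1/2}\bigr).
\end{equation}

The equation $G(p_0)=0$ means that $2q=Q_l(p_0)+Q_u(p_0)$. Hence, when $0<N<n$,
\[
T_n=\frac1N\sum_{i=1}^n\bigl(W_i-Q_l(p_0)\bigr)I_i
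+\frac1{n-N}\sum_{i=1}^n\bigl(W_i-Q_u(p_0)\bigr)(1-I_i).
\]
Each sum has i.i.d.\ terms with mean zero and finite variance, so it is
$O_p(\sqrt n)$. As $N/n\to p_0$,
\begin{equation}\label{Tn}
T_n=\frac1n\sum_{i=1}^n\xi_i+o_p(n^{-1/2}),\qquad
\xi_i=\frac{W_i-Q_l(p_0)}{p_0}\,I_i+\frac{W_i-Q_u(p_0)}{1-p_0}\,(1-I_i).
\end{equation}
In particular $T_n=O_p(n^{-1/2})$, and \eqref{rep} becomes
\[
\sqrt n\,(p_n-p_0)=-\frac1{\gamma\sqrt n}\sum_{i=1}^n
\bigl[\xi_i-\gamma(I_i-p_0)\bigr]+o_p(1).
\]
The summands are i.i.d.\ with mean zero. By \eqref{derivatives},
\[
\xi_1-\theta_{p_0}=Q_l'(p_0)I_1-Q_u'(p_0)(1-I_1)-2Q'(p_0)I_1=\gamma I_1-Q_u'(p_0).
\]
So the first summand differs from $\theta_{p_0}$ by a constant, and its variance is
$\operatorname{Var}(\theta_{p_0})<\infty$. The classical central limit theorem
completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{consistency} used $G'(p_0)<0$ only to obtain $G(a)>0>G(b)$. As
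\citet{BPD} observe, uniqueness of the zero already implies this. Indeed, center the
observations, which does not change $G$. Hartigan's split function
$B(p)=pQ_l(p)^2+(1-p)Q_u(p)^2$ is positive, and it tends to $0$ at both ends of
$(0,1)$ by $A2$ and the Cauchy--Schwarz inequality. Its derivative is $(Q_u-Q_l)G$,
so $G$ is positive somewhere, hence everywhere, to the left of $p_0$, and likewise
negative to the right. Their consistency result (their Theorem~2) is thus recovered
too, with almost sure convergence and with no differentiability assumption.
\end{remark}

\subsection{Numerical Verification}

Since $E(\xi_1\mid I_1)=0$, the variables $\xi_1$ and $I_1$ are uncorrelated. The
limiting variance therefore splits as
\begin{equation}\label{variance}
\frac{\operatorname{Var}(\theta_{p_0})}{G'(p_0)^2}
=p_0(1-p_0)+\frac1{G'(p_0)^2}
\left(\frac{\sigma_l^2}{p_0}+\frac{\sigma_u^2}{1-p_0}\right),
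\end{equation}
where $\sigma_l^2$ and $\sigma_u^2$ are the conditional variances of $W_1$ given
$W_1<q$ and $W_1\ge q$. The first term comes from counting the observations below the
population cut, and the second from estimating that cut.

For the standard normal law, $p_0=1/2$, $\sigma_l^2=\sigma_u^2=1-2/\pi$ and
$G'(p_0)=-2(\pi-2)\sqrt{2/\pi}$. Then \eqref{variance} equals
\[
\frac14+\frac1{2(\pi-2)}\approx0.688 .
\]
This agrees with the simulated variance $0.691$ reported for $n=1000$ in Table~1 of
\citet{BPD}.

\section{Discussion}\label{discussion}

The original proof needs weak convergence of $\sqrt n(G_n-G)$ in the Skorohod space,
path continuity of the Gaussian limit, a bound on the jumps of $G_n$ through maximal
spacings, a preliminary $n^{-1/2}$ rate for $p_n$, and a uniform linear approximation
on that scale. Here no process limit is taken, because the count in
Lemma~\ref{count} supplies all the uniformity required. No preliminary rate is needed,
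because the error in Lemma~\ref{line} that grows with $|k-N|$ is absorbed into the
slope. No separate jump bound is needed, because one expansion covers both ends of a
crossing. Finally, expanding about $N$ instead of $np_0$ removes the need for the
limit law of any sample quantile or trimmed mean.

We never used that $np_n$ is the \emph{largest} crossing, so both theorems hold for
any measurable choice of crossing. As in the original theorem, the search is confined
to a range $[a,b]$, and our argument says nothing about sign changes among the extreme
ranks.

\end{document}
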